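# Tight Logarithmic Approximations of Lost Revenue for Network Revenue Management with Bounded Itinerary Length

Claude

*Autonomous unpublished manuscript*

When capacity is planned to serve most of the demand, the informative measure of a booking policy is the revenue it turns away. We determine how well this lost revenue can be approximated in network revenue management under the independent demand model, where each product uses one seat on each of at most $L$ legs. Capacities, fares, and time-varying request probabilities are arbitrary. The reduced program for the separable piecewise linear approximation estimates the optimal loss within a factor of $L$, and no better. For every fixed $L$, we give a randomized polynomial-time policy whose expected loss is at most $\ln L+\ln\ln L+O(1)$ times that of the optimal policy. Unless NP = RP, the factor cannot be lowered to $\ln L-O(\ln\ln L)$ for large $L$. The main step is a polynomial-time approximation scheme, again for fixed $L$, for the problem in which requests can be partially accepted. Its error is relative, even when the optimal loss is exponentially small. The degree of the running time grows rapidly with $L$ and the accuracy.

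## 1. Introduction

In network revenue management (NRM), a seller accepts or rejects requests for itineraries that draw on fixed stocks of seats (Gallego and van Ryzin 1997, Talluri and van Ryzin 1998). The optimal policy solves a dynamic program with one state variable per flight leg. Since this program is too large to solve, the field relies on relaxations and on the policies they suggest.

Adelman (2007) derives a relaxation by restricting the value function to be affine. Topaloglu (2009) obtains a stronger one by dividing each fare among the legs of the itinerary, and Kunnumkal and Talluri (2016) identify it with the separable piecewise linear approximation. Extending a result of Tong and Topaloglu (2014), Vossen and Zhang (2015) reduce both approximations to compact linear programs. Their reduction also shows what the stronger bound leaves out. It follows the marginal distribution of each leg and does not record which legs run short together.

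This omission has a natural cost. A request is lost when *some* leg refuses it, whereas the reduced program acts as if all refusals coincided. We therefore study *lost revenue*, the expected total fare of the rejected requests. Airlines call it spill, and it corresponds to the blocking cost in a loss network (Kelly 1991). Minimizing it and maximizing revenue lead to the same optimal policy, but approximating the two objectives are different tasks. If the optimal policy turns away two percent of the value of demand, a guarantee of half the optimal revenue says very little.

We work with the independent demand model, where requests are independent across periods and each product uses one seat on each of at most $L$ legs. Let OPT be the minimum lost revenue. We prove four results.

1. The separable piecewise linear program estimates OPT within a factor of $L$, and this factor is tight. The deterministic, affine, and hindsight bounds have no finite factor (Section 2.2).
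2. For fixed $L$ and $\varepsilon$, the problem with divisible requests can be solved within a factor of $1+\varepsilon$ in randomized polynomial time (Theorem 1).
3. For fixed $L$, a randomized polynomial-time policy for the original problem loses at most $(\ln L+\ln\ln L+O(1))\,\mathrm{OPT}$. For fixed $\varepsilon$, another loses at most $(1+\varepsilon)\mathrm{OPT}$ plus $3/\varepsilon$ of the highest fares on each leg (Theorem 2).
4. Unless NP = RP, the leading term $\ln L$ is optimal (Proposition 2).

The lower bound comes from static set cover. Thus, to leading order, uncertainty and irrevocable decisions add nothing to the approximation threshold of this problem. The running time has degree $2^{O(L/\varepsilon)}$, so these are results about approximability and we do not propose the policies for direct use.

We know of no earlier multiplicative guarantee for lost revenue in this model. For revenue, Ma et al. (2020) guarantee a fraction $1/(1+L)$ of the optimum. Ma, MacRury, and Zhang (2024) show that this is tight against the deterministic linear program when $L$ is a prime power. The hardness of set packing rules out any order better than $1/L$ (Lee et al. 2024). Re-solving policies have bounded additive regret (Bumpensanti and Wang 2020, Vera and Banerjee 2021), with constants that depend on the request probabilities. Blum et al. (2001) and Alon et al. (2009) minimize rejections under adversarial arrivals, but allow accepted requests to be canceled later.

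Our problem is a multistage stochastic covering problem. The algorithms of Swamy and Shmoys (2012) and Byrka and Srinivasan (2018) for such problems take time exponential in the number of stages, which here is the number of periods. Goldberg and Chen (2018), Cetin et al. (2025), and Zhang and Jaillet (2025) avoid this dependence by nesting simulations to a depth that does not grow with the horizon. We use that idea as well. Their general guarantees are additive, however. OPT can be exponentially smaller than a single fare, and it can be determined by events that ordinary simulation never sees.

The main new step is to make the error relative. From the single-leg dynamic programs that underlie the reduced program, we construct two objects for each leg. A *guard* is a feasible policy that rejects so late that any other policy can stay ahead of it at almost no cost. A *reserve* gives the scale on which that lead should be measured. Together they replace the capacity constraints with penalties whose total weight is a bounded multiple of OPT. A bounded number of bid-price passes then suffices, by an argument of the drift-plus-penalty type (Neely 2010).

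Our rounding step is an online form of randomized rounding with alteration. Chekuri and Quanrud (2019) obtain a factor of the same form offline. Byrka and Shin (2025) round set covers online with a squared logarithmic factor.

Section 2 sets up the problem and analyzes the reduced programs. Section 3 constructs guards and reserves. Sections 4 and 5 treat divisible and indivisible requests, and Section 6 lists open questions. The notation is collected in an appendix.

## 2. Model Formulation and Preliminaries

Leg $i$ has integer capacity $c_i$. Product $j$ has fare $f_j>0$ and uses one seat on each leg in $\mathcal I_j$, where $1\le|\mathcal I_j|\le L$. In each period $t=1,\dots,T$ at most one request arrives. It is for product $j$ with probability $\lambda_{t,j}$, independently of other periods. The input lists these probabilities for every period, and we may assume $c_i\le T$. A random draw with a specified probability counts as one computational step.

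Let $F_t$ be the fare of the request in period $t$, and let $A_{t,i}\in\{0,1\}$ indicate whether it uses leg $i$. Both are zero if no request arrives. A *policy* is a nonanticipating, possibly randomized process $r_t\in\{0,1\}$, where $1$ means rejection. It is *feasible* if, almost surely,

$$\sum_t A_{t,i}(1-r_t)\le c_i,\qquad\forall i. \tag{1}$$

A *divisible policy* may take any values in $[0,1]$. The loss of a process $r$ is

$$\ell(r)=\mathsf E\sum_t F_t r_t .$$

Let OPT and DIV be the minimum losses of feasible policies and of feasible divisible policies. Then $\mathrm{DIV}\le\mathrm{OPT}$, and the optimal expected revenue is $\sum_{t,j}\lambda_{t,j}f_j-\mathrm{OPT}$.

Deciding after a request arrives is equivalent to posting an offer set. The seller can make the decision for every product in advance and, when there is no sale, draw the unobserved request from its conditional distribution.

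### 2.1. Single-Leg Problems

Fix a leg and omit its index. A *leg policy* is a nonanticipating process $\rho_t\in\{0,1\}$ with $\rho_t\le A_t$ and $\sum_t(A_t-\rho_t)\le c$. It is charged the full fare of each request it rejects.

Let $C_t(x)$ be the minimum loss of a leg policy from period $t$ onward with $x$ seats, and let $V=C_1(c)$. Define $b_t(x)=C_{t+1}(x-1)-C_{t+1}(x)$ for $x\ge1$, and $b_t(0)=\infty$. Then $C_{T+1}=0$ and

$$C_t(x)=C_{t+1}(x)+\mathsf E\big[A_t\min\{F_t,b_t(x)\}\big].$$

We use the classical fact that $b_t(x)$ is nonincreasing in $x$ (Lautenbacher and Stidham 1999). The same fact gives the dual inequalities in Lemma 5 of Vossen and Zhang (2015).

Let $\Delta_t(x)=(b_t(x)-F_t)^+$, and let $x_t$ be the number of seats that a leg policy $\rho$ has at the start of period $t$. Telescoping $\mathsf E\,C_t(x_t)$ gives, with $0\cdot\infty=0$,

$$\ell(\rho)=V+\mathsf E\sum_t A_t\Big[(1-\rho_t)\Delta_t(x_t)+\rho_t\big(F_t-b_t(x_t)\big)^+\Big]. \tag{2}$$

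Fix an optimal divisible policy $r^*$. By averaging over its randomness, we may take it to depend on the requests alone. Systematic sampling (Madow 1949) converts it into leg policies. Let $U$ be an independent uniform variable on $[0,1)$, let $R_{t,i}=\sum_{s\le t}A_{s,i}r^*_s$, and set

$$\rho_{t,i}=\lfloor R_{t,i}+U\rfloor-\lfloor R_{t-1,i}+U\rfloor. \tag{3}$$

This process makes at least $\lfloor R_{T,i}\rfloor\ge\sum_tA_{t,i}-c_i$ rejections, so it is a leg policy. Its average over $U$ is $A_{t,i}r^*_t$. Hence

$$\sum_iV_i\le\sum_i\ell(\rho_i)\le L\cdot\mathrm{DIV}. \tag{4}$$

### 2.2. Lost Revenue under the Reduced Programs

Let $z^{S}$ be the value of the reduced separable piecewise linear program. Vossen and Zhang (2015, Section 5.4 and the proof of Lemma 5) characterize it as follows. Split each fare, in each period, into shares for the legs of the product that sum to the fare. Solve every single-leg problem with its shares as fares, and add the optimal revenues. Then $z^S$ is the minimum of this sum over all splits, and it bounds the optimal revenue from above. The corresponding bound on lost revenue is $B=\sum_{t,j}\lambda_{t,j}f_j-z^S$.

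**Proposition 1.** *We have $B\le\mathrm{OPT}\le L\cdot B$, and the factor $L$ cannot be lowered.*

*Proof.* The first inequality holds because $z^S$ bounds the revenue. For the second, note that $B$ is the maximum over splits of the sum of the single-leg losses. The equal split gives $B\ge\sum_iV_i/L$. Now run the optimal policy of every leg on its own virtual inventory, and reject a request if any leg does. This policy is feasible, so $\mathrm{OPT}\le\sum_iV_i$.

For tightness, take $L$ legs with one seat each, and unit fares. In period $i\le L$, a request for leg $i$ alone arrives with probability $p$. In period $L+1$, a request for all legs arrives with certainty. Any early arrival forces a rejection, so $\mathrm{OPT}\ge1-(1-p)^L$. Under any split, a leg that accepts whenever it can loses $p$ times its share of the last fare. Thus $B\le p$, and the ratio tends to $L$ as $p\to0$. ■

The other standard bounds do worse. Take one leg with two seats, unit fares, and three periods with request probability $1/2$. The deterministic and affine programs accept everything, because the expected remaining capacity is at least one at the start of each period. Yet $\mathrm{OPT}=1/8$. Next take one seat, a certain request with fare $1$, and a later request with fare $1/p$ that arrives with probability $p$. Then $\mathrm{OPT}=1$, while the loss in hindsight is $p$.

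## 3. General Framework

This section concerns one leg, and we continue to omit its index. It uses an integer $K\ge1$ and a number $\theta\in(0,1]$, which Section 4 specifies.

### 3.1. Guards

A policy is feasible on the leg if it has always rejected at least as many requests as some reference leg policy. The reference should reject late, so that this requirement is cheap to meet. Postponement can compound over many periods, however, and the reference must also have a bounded loss. We meet both goals with $K$ references that share a common allowance for rejections.

The *guards* $g^1,\dots,g^K$ each begin with $c$ virtual seats. Let $x_t^k$ be the number of seats of guard $k$ at the start of period $t$. When $A_t=1$, define for $k=1,\dots,K$ in turn

$$p_t^k=\min\Big\{1,\Big(\frac{2\Delta_t(x^k_t)}{F_t}-\sum_{m<k}p_t^m\Big)^+\Big\}.$$

Using an independent coin, guard $k$ rejects ($g_t^k=1$) with probability $p_t^k$. Otherwise it uses a seat. When $A_t=0$, set $p^k_t=g^k_t=0$. A guard without seats has $p_t^k=1$, so every guard is a leg policy. When $A_t=1$, the definition gives

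$$p_t^k<1\ \Rightarrow\ 2\Delta_t(x_t^k)\le F_t\sum_{m\le k}p_t^m,\qquad\quad p_t^k>0\ \Rightarrow\ F_t\sum_{m\le k}p_t^m\le2\Delta_t(x_t^k). \tag{5}$$

Call a leg policy *oblivious* if it depends only on the requests and on its own independent randomness. The policies (3) are oblivious.

**Lemma 1.** *(i) $\ell(g^k)\le2^kV$ for every $k$.*

*(ii) Every oblivious leg policy $\rho$, with seat counts $x_t$, satisfies*

$$\sum_{k=1}^K\mathsf E\sum_tF_t\,g_t^k(1-\rho_t)\,\mathbb 1\{x_t^k\ge x_t\}\le2\ell(\rho).$$

*Proof.* (i) A guard rejects only when $b_t(x_t^k)>F_t$, so the last term of (2) vanishes. The first implication in (5) then gives

$$\ell(g^k)=V+\mathsf E\sum_tA_t(1-p_t^k)\Delta_t(x_t^k)\le V+\frac12\sum_{m\le k}\ell(g^m).$$

Hence $\ell(g^k)\le2V+\sum_{m<k}\ell(g^m)$, and the claim follows by induction.

(ii) Since $\rho$ is oblivious, we may replace $g_t^k$ by $p_t^k$ in the expectation. Consider a period with $A_t=1$. Let $k^*$ be the largest index with $p_t^{k^*}>0$ and $x_t^{k^*}\ge x_t$. If there is none, the period contributes zero. Otherwise, (5) and the monotonicity of $b_t$ give

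$$F_t\sum_kp_t^k\,\mathbb 1\{x_t^k\ge x_t\}\le F_t\sum_{m\le k^*}p_t^m\le2\Delta_t(x_t^{k^*})\le2\Delta_t(x_t).$$

Multiply by $A_t(1-\rho_t)$, sum over $t$, and apply (2). ■

Before the first period, draw $\kappa$ uniformly from $\{1,\dots,K\}$. From now on, *the guard* is $g=g^\kappa$, and $W_t=F_tg_t$ is the fare it loses in period $t$. By Lemma 1(i), $\ell(g)\le2^KV$.

### 3.2. Reserves

A policy gains a lead over the guard by rejecting requests that the guard accepts. A useful lead might be one seat or a million, depending on the history. We now compute a process that tracks the relevant scale.

Let $h(n)=\sum_{m=1}^n1/m$. Among nonanticipating processes $z_t\in\{0,1\}$ with $z_t\le A_t-g_t$, choose one that maximizes

$$\mathsf E\sum_t\big[W_t\,h(Z_t)-\theta F_tz_t\big],\qquad\text{where }Z_t=\sum_{s\le t}z_s. \tag{6}$$

The decision $z_t$ is made after the request and the guards' moves in period $t$ are known. Problem (6) is a Markov decision process with state $(\kappa,x^1,\dots,x^K,Z)$, so it can be solved in polynomial time for fixed $K$. Its optimal Markov policy remains optimal among policies that use the whole history and independent randomness. We call $z$ the *reserve* and $\sigma_t=Z_t+1$ the *scale*.

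**Lemma 2.** *(i) $\theta\,\ell(z)\le\ell(g)$.*

*(ii) Let $y_t\in\{0,1\}$ be nonanticipating with $y_t\le A_t-g_t$, and let $Y_t=\sum_{s\le t}y_s$. Then*

$$\mathsf E\sum_tW_t\,\frac{(Y_t-Z_t)^+}{\sigma_t}\le\theta\,\ell(y).$$

*Proof.* (i) Simulate $z$, and change each of its ones to zero independently with probability $p$. The objective (6) becomes a polynomial in $p$, whose derivative at zero is

$$\theta\,\ell(z)-\mathsf E\sum_tW_t\,\mathbb 1\{Z_t\ge1\}.$$

By optimality of $z$, this derivative is nonpositive.

(ii) Instead, change $z_s$ to one independently with probability $p$ in each period where $y_s=1$ and $z_s=0$. The derivative at zero is

$$\mathsf E\sum_t\frac{W_t}{\sigma_t}\sum_{s\le t}y_s(1-z_s)-\theta\,\mathsf E\sum_tF_ty_t(1-z_t),$$

which is again nonpositive. The inner sum is at least $(Y_t-Z_t)^+$. ■

The next lemma combines the two constructions. After a small modification, any oblivious policy stays ahead of the guard and spends its lead only on the scale $\sigma$.

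**Lemma 3.** *For every oblivious leg policy $\rho$ there is a leg policy $\hat\rho\ge\rho$ such that $\ell(\hat\rho)\le(1+2/K+\theta)\,\ell(\rho)$ and, for every $s$,*

$$\sum_{t\le s}g_t(1-\hat\rho_t)\ \le\ \min\Big\{\sum_{t\le s}(1-g_t)\hat\rho_t,\ \ 2\sigma_s\Big\}. \tag{7}$$

*Proof.* Let $\rho'$ reject whenever $\rho$ does. Let it also reject when the guard rejects and $\rho'$ has exactly as many seats as the guard. Then $\rho'$ always has at least as many seats as both $\rho$ and the guard. An additional rejection therefore requires $g_t=1$, $\rho_t=0$, and $x_t^\kappa\ge x_t$. Since $\kappa$ is uniform, Lemma 1(ii) gives $\ell(\rho')\le(1+2/K)\ell(\rho)$.

Put $y_t=(1-g_t)\rho'_t=(1-g_t)\rho_t$ and $Y_t=\sum_{s\le t}y_s$. Because $\rho'$ never has fewer seats than the guard,

$$\sum_{t\le s}g_t(1-\rho_t')\le Y_s,\qquad\forall s. \tag{8}$$

Obtain $\hat\rho$ from $\rho'$ by also rejecting when $g_t=1$ and $Y_t>2\sigma_t$. In such periods $Y_t-Z_t\ge\sigma_t$. By Lemma 2(ii), the added loss is at most $\theta\ell(y)\le\theta\ell(\rho)$.

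The first bound in (7) follows from (8). For the second, let $t'$ be the last period up to $s$ with $g_{t'}=1$ and $\hat\rho_{t'}=0$. If there is none, the left side of (7) is zero. Otherwise, (8) shows that it is at most $Y_{t'}\le2\sigma_{t'}\le2\sigma_s$. ■

## 4. Divisible Requests

Fix $L$ and $\varepsilon\in(0,1]$, and set

$$K=\Big\lceil\frac{8L}{\varepsilon}\Big\rceil,\quad\theta=\frac{\varepsilon}{8L},\quad\Gamma=2^KL,\quad\delta=\frac{\varepsilon\theta}{16\Gamma},\quad M=\Big\lceil\frac{88\Gamma}{\varepsilon\delta}\Big\rceil,\quad N=M^2.$$

These constants depend only on $L$ and $\varepsilon$.

Run guards and a reserve on every leg, with independent coins. The *history* $\mathcal H_t$ consists of $\kappa$, the requests, and all moves of the guards through period $t$. It determines the reserves, and the seller's decisions do not affect it. By Lemma 1(i) and (4),

$$w:=\sum_i\mathsf E\sum_tW_{t,i}\le\Gamma\cdot\mathrm{DIV}. \tag{9}$$

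### 4.1. Bid Prices

We define $N$ processes $r^1,\dots,r^N$ with values in $\{0,1\}$, called *passes*. They need not be feasible. The *lag* of pass $n$ behind the guard of leg $i$ is

$$d^n_{s,i}=\sum_{t\le s}\big(g_{t,i}-A_{t,i}r^n_t\big).$$

For $1\le t\le s+1$, define the counter

$$q_{s,i}(n,t)=\frac1{\sigma_{s,i}}\Big(\sum_{m<n}d^m_{s,i}+d^n_{t-1,i}\Big).$$

It includes the earlier passes through period $s$, but the current pass only through period $t-1$. Note that $q_{s,i}(1,1)=0$ and $q_{s,i}(n,s+1)=q_{s,i}(n+1,1)$.

Let $\varphi(q)=\min\{1,q^+/M\}$. The bid price of leg $i$ in period $t$ of pass $n$ is

$$\pi^n_{t,i}=\frac1\delta\,\mathsf E\Big[\sum_{s\ge t}\frac{W_{s,i}}{\sigma_{s,i}}\,\varphi\big(q_{s,i}(n,t)\big)\ \Big|\ \mathcal H_t\Big]. \tag{10}$$

Pass $n$ rejects a request if and only if $F_t\le\sum_iA_{t,i}\hat\pi^n_{t,i}$, where $\hat\pi^n_{t,i}$ is the following importance sampling estimate of (10).

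Let $G_{t,i}=\mathsf E[\sum_{s\ge t}W_{s,i}/\sigma_{s,i}\mid\mathcal H_t]$. If $G_{t,i}=0$, the estimate is zero. Otherwise, draw a period $s\ge t$ and a continuation $\mathcal H_s$ of $\mathcal H_t$ with probability

$$P(\mathcal H_s\mid\mathcal H_t)\,\frac{W_{s,i}}{\sigma_{s,i}\,G_{t,i}}. \tag{11}$$

The estimate is $G_{t,i}/\delta$ times the average of $\varphi(q_{s,i}(n,t))$ over $(TM)^2$ independent draws.

Every triple of a pass, a history, and a leg has its own independent random string. We call the collection of these strings the *tape*. It is independent of the actual history, and it is held fixed in (10). Given the tape, each $r^n_t$ is a function of $\mathcal H_t$, by induction on $n$ and then on $t$.

The function averaged in an estimate depends only on the strings of earlier passes, and of earlier periods in the same pass. Given those strings, the draws are independent and the estimate is unbiased. Since $0\le\varphi\le1$, its expected absolute error is at most $G_{t,i}/(\delta TM)$. Also $\sum_i\mathsf EG_{t,i}\le w$ for each $t$. Therefore

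$$\sum_{t,i}\mathsf E\big|\hat\pi^n_{t,i}-\pi^n_{t,i}\big|\le\frac{w}{\delta M},\qquad\forall n. \tag{12}$$

### 4.2. Analysis of the Passes

Let $\bar r=\frac1N\sum_nr^n$ and $\bar d=\frac1N\sum_nd^n$. The penalized loss of the average pass is

$$X=\ell(\bar r)+\frac1\delta\,\mathsf E\sum_{s,i}W_{s,i}\frac{(\bar d_{s,i})^+}{\sigma_{s,i}},$$

where expectations now include the tape.

**Lemma 4.** $X\le(1+3\varepsilon/4)\,\mathrm{DIV}$.

*Proof.* We first construct a benchmark. Apply Lemma 3 to the leg policies (3). Each $\hat\rho_{t,i}$ is a function of $\mathcal H_t$ and $U$. Write $\mathsf E_U$ for the average over $U$, and put $\tilde r_t=\max_i\mathsf E_U\hat\rho_{t,i}$. Then $\tilde r_t\le r_t^*+\sum_i\mathsf E_U(\hat\rho_{t,i}-\rho_{t,i})$. By (4),

$$\ell(\tilde r)\le\big(1+2L/K+L\theta\big)\mathrm{DIV}\le(1+3\varepsilon/8)\,\mathrm{DIV}. \tag{13}$$

The decision $r_t^n$ minimizes $(F_t-\sum_iA_{t,i}\hat\pi_{t,i}^n)\,r$ over $r\in[0,1]$. We compare it with $\tilde r_t$ and add $\sum_i\pi^n_{t,i}g_{t,i}$ to both sides. Since $\pi^n_{t,i}\ge0$ and $A_{t,i}\tilde r_t\ge\mathsf E_U\hat\rho_{t,i}$, we obtain

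$$F_tr_t^n+\sum_i\pi^n_{t,i}\big(g_{t,i}-A_{t,i}r^n_t\big)\le F_t\tilde r_t+\sum_i\pi^n_{t,i}\big(g_{t,i}-\mathsf E_U\hat\rho_{t,i}\big)+\sum_i\big|\hat\pi^n_{t,i}-\pi^n_{t,i}\big|. \tag{14}$$

We will sum (14) over $n$ and $t$ and take expectations. Given the tape, each factor that multiplies a price is determined by $\mathcal H_t$. We can therefore remove the conditioning in (10) and collect the terms that belong to one pair $(s,i)$.

Fix such a pair. List the values $\varphi(q_{s,i}(n,t))$ in lexicographic order of $(n,t)$, and let $\tau_{s,i}$ be the total variation of this sequence.

Consider the left side of (14). Let $\Phi(q)=\int_0^q\varphi$, so that $\Phi(q)\ge q^+-M$. One step changes the counter by $e=(g_{t,i}-A_{t,i}r_t^n)/\sigma_{s,i}$. Since $|e|\le1$ and $\Phi$ is convex,

$$\Phi(q+e)-\Phi(q)\le e\,\varphi(q+e)\le e\,\varphi(q)+|\varphi(q+e)-\varphi(q)|.$$

The counter starts at zero and ends at $N\bar d_{s,i}/\sigma_{s,i}$. Summing over the steps gives

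$$\sum_n\sum_{t\le s}\varphi\big(q_{s,i}(n,t)\big)\frac{g_{t,i}-A_{t,i}r_t^n}{\sigma_{s,i}}\ \ge\ \frac{N(\bar d_{s,i})^+}{\sigma_{s,i}}-M-\tau_{s,i}. \tag{15}$$

Now consider the right side, and fix $U$. By (7), the sequence $(g_{t,i}-\hat\rho_{t,i})_{t\le s}$ has at most $2\sigma_{s,i}$ entries equal to $+1$, and it has at least as many entries $-1$ as entries $+1$. Pair each $+1$ with a distinct $-1$. When the entries are weighted by $\varphi(q_{s,i}(n,t))$, each pair contributes at most the variation of $\varphi$ during pass $n$. The unpaired entries contribute at most zero. Hence

$$\sum_n\sum_{t\le s}\varphi\big(q_{s,i}(n,t)\big)\frac{g_{t,i}-\hat\rho_{t,i}}{\sigma_{s,i}}\ \le\ 2\tau_{s,i}. \tag{16}$$

Multiply (15) and (16) by $W_{s,i}/\delta$, insert them in the sum of (14), and divide by $N=M^2$. Together with (12), this gives

$$X\le\ell(\tilde r)+\frac{2w}{\delta M}+\frac3{\delta N}\,\mathsf E\sum_{s,i}W_{s,i}\tau_{s,i}. \tag{17}$$

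It remains to bound the variation. The sequence stays in $[0,1]$, so $\tau_{s,i}$ is at most one plus twice its total decrease. It decreases only when a pass rejects a request that the guard accepts, and then by at most $1/(M\sigma_{s,i})$. With $Y^n_{s,i}=\sum_{t\le s}(A_{t,i}-g_{t,i})r^n_t$, we get

$$\tau_{s,i}\le1+\frac2M\sum_n\frac{Y^n_{s,i}}{\sigma_{s,i}}.$$

Lemma 2(ii) holds for every nonanticipating process, so it applies to the passes themselves. As $Y\le\sigma+(Y-Z)^+$, it gives

$$\mathsf E\sum_{s,i}W_{s,i}\frac{Y^n_{s,i}}{\sigma_{s,i}}\le w+\theta L\,\ell(r^n).$$

Consequently,

$$\frac1N\,\mathsf E\sum_{s,i}W_{s,i}\tau_{s,i}\le\frac wN+\frac2M\big(w+\theta L\,\ell(\bar r)\big)\le\frac{3w+2\theta LX}{M}.$$

Substituting in (17), and using (9), (13), and the choice of $M$, we find

$$X\le\ell(\tilde r)+\frac{11w}{\delta M}+\frac{6\theta L}{\delta M}X\le\Big(1+\frac\varepsilon2\Big)\mathrm{DIV}+\frac{\varepsilon}{100}X.$$

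The lemma follows because $\varepsilon\le1$. ■

### 4.3. Feasibility and Implementation

We next turn $\bar r$ into a feasible policy. On each leg, we mix it with a small amount of the guard and the reserve, and then correct any remaining lag. Define

$$\eta_{t,i}=(1-\delta)A_{t,i}\bar r_t+\delta(g_{t,i}+z_{t,i}),\qquad e_{t,i}=\sum_{s\le t}(g_{s,i}-\eta_{s,i})=(1-\delta)\bar d_{t,i}-\delta Z_{t,i},$$

$$\eta'_{t,i}=\min\{1,\ \eta_{t,i}+g_{t,i}e_{t,i}^+\},\qquad r^\circ_t=\max_i\eta'_{t,i}.$$

These quantities are known in period $t$, and $0\le\eta_{t,i}\le\eta'_{t,i}\le A_{t,i}$.

**Lemma 5.** *The divisible policy $r^\circ$ is feasible for every tape, and $\ell(r^\circ)\le X+(\varepsilon/8)\,\mathrm{DIV}$.*

*Proof.* Fix a leg. We show by induction on $s$ that $\sum_{t\le s}\eta_t'\ge\sum_{t\le s}g_t$. The step is immediate if $g_s=0$ or $\eta'_s=1$. Otherwise $\eta_s'=\eta_s+e_s^+$, and

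$$\sum_{t\le s}\eta_t'\ge\sum_{t\le s}\eta_t+e_s=\sum_{t\le s}g_t.$$

The guard is a leg policy and $A_tr_t^\circ\ge\eta'_t$, so (1) holds.

For the loss, we claim that $\min\{1,e_t^+\}\le v$, where $v=(\bar d_t)^+/(\delta\sigma_t)$. This is clear if $v\ge1$. If $v<1$, then

$$e_t\le\delta\sigma_tv-\delta Z_t=\delta\big(v-(1-v)Z_t\big)\le v.$$

It follows that

$$r_t^\circ\le\bar r_t+\sum_i\Big[\delta(g_{t,i}+z_{t,i})+g_{t,i}\frac{(\bar d_{t,i})^+}{\delta\sigma_{t,i}}\Big].$$

By Lemma 2(i), $\ell(r^\circ)\le X+\delta(w+w/\theta)$. By (9), the last term is at most $(2\delta\Gamma/\theta)\,\mathrm{DIV}=(\varepsilon/8)\,\mathrm{DIV}$. ■

To implement the policy, we must sample from (11) and evaluate the passes. On leg $i$, the vector $(\kappa,x^1,\dots,x^K,Z)$ is a Markov chain with at most $K(T+1)^{K+1}$ states. Backward recursion on this chain gives $G_{t,i}$ for any history.

To sample from (11), stop at $t$ with probability $W_{t,i}/(\sigma_{t,i}G_{t,i})$. Otherwise, draw the next request and the moves of the guards of leg $i$, with probability proportional to their ordinary probability times $G_{t+1,i}$. Draw the moves on the other legs from their ordinary conditional distribution, and repeat from period $t+1$. The factors $G$ telescope, so the result has distribution (11).

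Evaluating passes $1,\dots,n$ along one history requires passes $1,\dots,n-1$ along that history and along at most $TL(TM)^2$ sampled histories. The recursion therefore makes $O\big((1+LT^3M^2)^N\big)$ calls. We generate each string of the tape when it is first needed and store it for later use. Since $N=2^{O(L/\varepsilon)}$, Lemmas 4 and 5 prove the main result of this section.

**Theorem 1.** *Fix $L$ and $\varepsilon\in(0,1]$. In the independent demand model of Section 2, there is a feasible randomized divisible policy with expected loss at most $(1+\varepsilon)\,\mathrm{DIV}$. Its running time is a polynomial of degree $2^{O(L/\varepsilon)}$ in the input length.*

## 5. Indivisible Requests

### 5.1. Online Rounding

We run a feasible divisible policy $r$ in the background and round its decisions as they are made. The rounding does not affect $r$. Fix $\alpha>0$, and *mark* the request in period $t$ independently with probability

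$$p_t=\frac{1-e^{-\alpha r_t}}{1-e^{-\alpha}}.$$

Let $m_t$ indicate a mark, and let $D_{t,i}=\sum_{s\le t}A_{s,i}(r_s-m_s)$.

Before the first period, each leg draws $U_i\in(0,1]$ with density $\alpha e^{\alpha u}/(e^\alpha-1)$. Its *thresholds* are $U_i,U_i+1,U_i+2,\dots$. Leg $i$ *vetoes* the request in period $t$ if $D_{t,i}$ reaches or passes one of these thresholds for the first time. We reject exactly the requests that are marked or vetoed.

**Lemma 6.** *The rounded policy is feasible. Conditional on the requests and on $r$:*

*(i) leg $i$ vetoes in period $t$ with probability at most $A_{t,i}\,\alpha r_t/(e^\alpha-1)$;*

*(ii) the expected total number of vetoes by leg $i$ is at most $1/\alpha$.*

*Proof.* Fix a leg. The process $D$ increases only at unmarked requests, and then by at most one. Thus each threshold that it reaches produces a separate rejection of an unmarked request. It reaches at least $\lfloor D_T\rfloor$ thresholds. The number of rejections on the leg is therefore at least

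$$\sum_tA_tm_t+\lfloor D_T\rfloor=\Big\lfloor\sum_tA_tr_t\Big\rfloor\ge\sum_tA_t-c,$$

which proves feasibility.

The choice of $p_t$ gives $\mathsf Ee^{\alpha(r_t-m_t)}=1$. Hence $e^{\alpha D_t}$ is a martingale with mean one, and it is independent of the thresholds.

(i) At every real $u$, the intensity of thresholds is at most $\alpha e^{\alpha u}/(e^\alpha-1)$. A veto requires $A_t=1$, $m_t=0$, and a threshold in $(D_{t-1},D_{t-1}+r_t]$. Since $1-p_t\le e^{-\alpha r_t}$, its probability is at most

$$(1-p_t)\,\mathsf E\big[e^{\alpha D_{t-1}}\big]\,\frac{e^{\alpha r_t}-1}{e^\alpha-1}\le\frac{1-e^{-\alpha r_t}}{e^\alpha-1}\le\frac{\alpha r_t}{e^\alpha-1}.$$

(ii) The maximal inequality gives $P(\max_tD_t\ge u)\le e^{-\alpha u}$. The expected number of vetoes is thus at most

$$\sum_{n\ge0}\mathsf Ee^{-\alpha(U_i+n)}=\frac{\alpha}{(e^\alpha-1)(1-e^{-\alpha})}=\frac{\alpha}{4\sinh^2(\alpha/2)}\le\frac1\alpha.\qquad■$$

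Let $\bar f_i$ be the highest fare of a product that uses leg $i$, and define

$$\gamma_L=\inf_{\alpha>0}\frac{\alpha(e^\alpha+L)}{e^\alpha-1}.$$

Choosing $e^\alpha=1+(L+1)\ln L$ shows that $\gamma_L\le\ln L+\ln\ln L+1+o(1)$. Numerically, $\gamma_4<3.6$, $\gamma_7<4.3$, and $\gamma_{30}<6.1$. The factor improves on Proposition 1 for $L\ge4$.

**Theorem 2.** *Fix $L$ and $\varepsilon\in(0,1]$. In the independent demand model of Section 2, each of the following bounds on expected loss is met by a feasible randomized policy that runs in polynomial time:*

*(i) $(1+\varepsilon)\,\gamma_L\,\mathrm{OPT}$;*

*(ii) $(1+\varepsilon)\,\mathrm{OPT}+(3/\varepsilon)\sum_i\bar f_i$.*

*In particular, for every fixed $L\ge3$, the choice $\varepsilon=1/\ln L$ gives the factor $\ln L+\ln\ln L+O(1)$.*

*Proof.* Let $r$ be the policy of Theorem 1 with accuracy $\varepsilon/3$. The marking probability satisfies $p_t\le\alpha e^\alpha r_t/(e^\alpha-1)$. By Lemma 6(i), a request is rejected with probability at most $r_t\,\alpha(e^\alpha+L)/(e^\alpha-1)$. For (i), choose $\alpha$ so that this factor is at most $(1+\varepsilon/3)\gamma_L$.

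For (ii), take $\alpha=\varepsilon/3$. Then $p_t\le(1+\alpha)r_t$, and by Lemma 6(ii) the vetoes of leg $i$ cost at most $3\bar f_i/\varepsilon$ in expectation.

Both bounds now follow from $(1+\varepsilon/3)^2\le1+\varepsilon$ and $\mathrm{DIV}\le\mathrm{OPT}$. ■

The additive term in (ii) does not depend on the horizon, the capacities, or the request probabilities. Whenever $\mathrm{OPT}\ge3\varepsilon^{-2}\sum_i\bar f_i$, this policy is within a factor of $1+2\varepsilon$ of optimal. This conclusion also covers hub-and-spoke networks, where $L=2$.

### 5.2. A Matching Lower Bound

Trevisan (2001) proves that there is a constant $\beta_0$ with the following property. For all sufficiently large $L$, it is NP-hard to approximate unweighted set cover with sets of size at most $L$ within a factor of $\ln L-\beta_0\ln\ln L$.

**Proposition 2.** *Suppose NP $\ne$ RP. There is a constant $\beta$ such that, for every sufficiently large fixed $L$, no feasible randomized polynomial-time policy has expected loss at most $(\ln L-\beta\ln\ln L)\,\mathrm{OPT}$ on all instances. This holds even with unit fares and deterministic requests.*

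*Proof.* Take a set cover instance and list every set twice, which does not change the optimum. Create a leg for each element, with capacity one less than the number of listed sets that contain it. Each listed set becomes a product with unit fare, requested with certainty in its own period. Constraint (1) says exactly that the rejected sets form a cover.

Suppose a policy has factor $\gamma$. By Markov's inequality, one run yields a cover of size at most $(\gamma+1)\mathrm{OPT}$ with probability at least $1/(\gamma+1)$. Repetition makes this probability large. For $\beta=\beta_0+1$ and large $L$, we would obtain NP $\subseteq$ BPP, and hence NP = RP. ■

### 5.3. Interpretation of the Bid Prices

One rejection frees a seat on up to $L$ legs, and the question is which legs should share its cost. The reduced program fixes the shares before any demand is observed. In the example of Proposition 1, a sold-out leg is charged $1/L$ of the long fare on average, although it is almost always the only leg that needs the rejection.

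The prices (10) depend on the history of the whole network. They let several legs share a rejection when those legs actually fall behind together. The single-leg value functions still do essential work: they determine the guards, the scales, and the sampling distribution, and these keep the number of passes independent of the instance.

## 6. Summary and Future Directions

For network revenue management with independent demand and fixed itinerary length $L$, the best polynomial-time approximation factor for lost revenue is $\ln L\pm O(\ln\ln L)$, unless NP = RP. The separable piecewise linear program gives the factor $L$. With divisible requests the problem has an approximation scheme, so the logarithmic barrier comes entirely from integrality.

Three questions remain. We do not know whether a logarithmic factor is possible with a running time whose degree is independent of $L$. For $L=2$ and $L=3$, our purely multiplicative guarantee does not improve on Proposition 1, although Theorem 1 would convert any better online rounding into a better policy. Finally, our analysis uses the fact that an additional rejection never harms feasibility. Under customer choice, closing one product can move demand to other legs, so that model needs a different argument.

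## Appendix

### Summary of Notation

| Symbol | Meaning |
|---|---|
| $L$ | Largest number of legs in a product |
| $F_t$, $A_{t,i}$ | Fare of the request in period $t$; indicator that it uses leg $i$ |
| $\ell(r)$ | Expected revenue lost by the rejection process $r$ |
| OPT, DIV | Minimum loss with indivisible and with divisible requests |
| $V_i$, $b_t(x)$ | Single-leg optimal loss and seat value, at full fares |
| $\Delta_t(x)$ | Excess of the seat value over the current fare |
| $g_{t,i}$, $W_{t,i}$ | Rejection by the guard; fare lost by the guard |
| $z_{t,i}$, $Z_{t,i}$, $\sigma_{t,i}$ | Reserve; its cumulative sum; the scale $Z_{t,i}+1$ |
| $w$ | Expected loss of the guards, summed over the legs |
| $r^n_t$, $d^n_{t,i}$, $\pi^n_{t,i}$ | Decision, lag, and bid price in pass $n$ |
| $q_{s,i}(n,t)$, $\tau_{s,i}$ | Scaled cumulative lag; total variation of $\varphi(q_{s,i})$ |
| $X$ | Penalized loss of the average pass |
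| $\gamma_L$ | Factor of the online rounding |
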